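# Exact Solution of Strongly Convex Programs in Near-Optimal Finite Time by a Preset Gradient Circuit With One Hidden Capacitor

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized nonlinear programming circuit (G-NPC) of Forti, Nistri, and Quincampoix reaches the solution of a linear program in finite time, but in general only approaches that of a quadratic program. This paper determines how far the gap can be closed by circuits of the same kind: subgradient flows of a fixed convex energy, with unit capacitors, that receive the linear cost as bias currents ranging over a compact set. Consider a convex program with a bounded feasibility region, a Slater point, and a $\lambda$-strongly convex objective. We show that *one* hidden capacitor suffices to reach the exact solution by time $(1+\varepsilon)/\lambda$, for every bias, from an open set of preset states that does not depend on the bias. If $\lambda$ is the best modulus and the biases fill a large enough convex set, no number of hidden capacitors gives a worst-case time below $1/\lambda$. Without strong convexity, we find the sharp worst-case fraction of a box of biases that can be solved by a given, not too small, time. For strictly convex quadratic programs, with biases including a neighborhood of zero, we prove two more lower bounds. Time $(1+\varepsilon)/\lambda$ requires an energy drop of order $1/\varepsilon$, as in our construction. Moreover, no circuit with a bounded equilibrium set has a convergence time that is bounded on all bounded sets of initial states.**

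***Index Terms*—Convergence in finite time, convex programming, gradient inclusions, hidden neurons, lower bounds, sliding modes.**

## Notation

| Symbol | Meaning |
|---|---|
| $\langle x,y\rangle$, $\Vert x\Vert$ | Euclidean scalar product and norm. |
| $B_R$ | Closed ball of radius $R$ about the origin. |
| $\mathrm{int}(E)$, $\mathrm{vol}(E)$ | Interior and Lebesgue measure of $E$. |
| $\partial W$ | Subdifferential of a convex function $W$. |
| $\xi=(x,z)$ | Circuit state, with output $x\in\mathbb R^q$ and hidden part $z\in\mathbb R^k$. |
| $u\in\mathbb R^q$ | Vector of bias currents. |

## I. Introduction

Forti, Nistri, and Quincampoix [1] obtained G-NPC by giving ideal diodes to the programming circuit of Kennedy and Chua [2]. The resulting sliding modes bring the state to the exact solution of a linear programming (LP) problem in finite time [1, Th. 5]. For quadratic programming (QP), the corresponding result is asymptotic [1, Th. 4]. The general finite-time criterion [1, Th. 3] requires the slope of the energy to stay away from zero off the optimal set, and this already fails for the objective $x^2$ [1, Example 4]. A later analysis by the Łojasiewicz inequality showed that QP trajectories converge either exponentially or in finite time [3]. For a strictly convex QP with an interior optimum, no nonstationary trajectory arrives in finite time.

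Many finite-time solvers for strongly convex problems are now known. They normalize the gradient or take its sign [4], apply non-Lipschitz rescalings or feedback [5]–[8], or pass a residual through a non-Lipschitz activation [9], [10]. Several converge from every initial state. In these solvers, however, the cost data pass through the added nonlinearity. In G-NPC the linear cost is just a set of current sources feeding a fixed, reciprocal, incrementally passive network.

This paper asks what is possible if that structure is kept and only the convex energy is redesigned, possibly with additional (hidden) capacitors. One might expect little, because an exact reformulation of a QP still has a valley along which the energy grows only quadratically. Under the standing assumptions of Section II, the answer is as follows.

1. With one hidden capacitor and a preset initial state, a $\lambda$-strongly convex program is solved exactly by time $(1+\varepsilon)/\lambda$ (Theorem 1). The energy has a closed form if strong convexity holds on a ball of twice the radius enclosing the feasibility region (Property 3).
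2. For a large enough convex set of biases, the best worst-case time over all such circuits is, as an infimum, the reciprocal of the strong convexity modulus (Theorem 3).
3. For general convex programs and biases uniform in a box, the probability of finishing by a given time can be made nearly as large as the best possible one for the LP problem on an enclosing box, provided the time is not too small (Theorem 2).
4. For strictly convex QP problems whose biases include a neighborhood of zero, the energy drop of order $1/\varepsilon$ in our circuit is unavoidable (Theorem 4). If the equilibrium set is bounded, so is a restriction on the initial state whenever a uniform time bound is wanted (Theorem 5).

The construction first steers all preset states into the apex of a cone. From there the state travels along a ray, selected by the bias, and strikes the valley exactly at the solution. To our knowledge, neither this possibility nor the limits in Theorems 4 and 5 have been established before.

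Several ingredients are classical. We use perspective functions [13]. Straight trajectories of one-homogeneous energies are familiar from nonlinear spectral theory [14], and the geometry of a cone cut by a sphere is studied in [15]. The sensitivity estimate behind the bound $1/\lambda$ is standard [11]; the contribution is that it can be matched. Theorem 2(a) uses a contact-set argument of Alexandrov type, close to that in [16]. The counting of separated directions in Theorem 5 is in the spirit of length estimates for convex descent curves [18].

### A. Preliminaries

Let $W:\mathbb R^{q+k}\to\mathbb R$ be convex, and consider

$$\dot\xi\in-\partial W(\xi)+(u,0). \tag{1}$$

Put $W_u(\xi)=W(\xi)-\langle u,x\rangle$, and let $\mathcal E(u)=\arg\min W_u$ be the equilibrium set.

*Property 1 ([11], [12]):* From each initial state, (1) has a unique solution on $[0,+\infty)$. It is Lipschitz continuous, its speed is nonincreasing, and $dW_u(\xi(t))/dt=-\|\dot\xi(t)\|^2$ for almost all (a.a.) $t$. If $\mathcal E(u)\neq\emptyset$, the solution converges to a point of $\mathcal E(u)$. ■

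*Property 2 ([11]):* If $\xi_1,\xi_2$ solve (1) with biases $u_1,u_2$, then

$$t\mapsto\|\xi_1(t)-\xi_2(t)\|-t\|u_1-u_2\|$$

is nonincreasing. In particular, for a fixed initial state, $u\mapsto\xi(T)$ is $T$-Lipschitz. ■

*Proof:* For $d=\xi_1-\xi_2$, monotonicity of $\partial W$ gives $\langle\dot d,d\rangle\le\|u_1-u_2\|\,\|d\|$. ■

## II. Programming Circuits With Hidden Capacitors

We consider the family of problems

$$\text{minimize }\phi(x)-\langle u,x\rangle\quad\text{subject to } f_j(x)\ge0,\quad j=1,\dots,p. \tag{2}$$

Let $\mathcal S$ be the feasibility region and $\mathcal M(u)$ the set of solutions. The following is assumed throughout.

*Assumption 1:* The functions $\phi$ and $-f_j$ are convex on $\mathbb R^q$, $f_j(0)>0$ for all $j$, and $\mathcal S\subset B_R$. The bias ranges over a nonempty compact set $U$. We normalize $\phi(0)=0$. ■

### A. G-NPC

G-NPC is (1) with $k=0$ and energy

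$$w(x)=\phi(x)+\sigma\sum_{j=1}^p\max\{0,-f_j(x)\}.$$

We fix $\sigma>0$ such that

$$\arg\min_{x\in\mathbb R^q}\,[w(x)-\langle u,x\rangle]=\mathcal M(u),\qquad u\in U. \tag{3}$$

Every large $\sigma$ works. Indeed, by [1, Th. 2(a)], the convex set on the left meets $\mathrm{int}(B_{2R})$ exactly in $\mathcal M(u)\subset B_R$ once $\sigma$ exceeds a threshold that is bounded on $U$.

*Definition 1:* A circuit (1), with any convex $W$ independent of $u$ and any finite $k\ge0$, is *exact* if the projection of $\mathcal E(u)$ onto the output coordinates equals $\mathcal M(u)$ for every $u\in U$. Its *convergence time* and *energy drop* from $\xi(0)=\xi_0$ are

$$\mathcal T_c(u,\xi_0)=\inf\{t\ge0:\xi(t)\in\mathcal E(u)\},\qquad \Delta(u,\xi_0)=W_u(\xi_0)-\min W_u,$$

where $\inf\emptyset=+\infty$. ■

The output of an exact circuit converges to a solution of (2) from every initial state. The unit capacitances and the unit gain of the bias in (1) fix the time scale.

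### B. The Lifted Circuit

Fix design parameters $\lambda>0$ and $0<\varepsilon\le1$. Let $U_\lambda$ be the set of $u\in U$ for which there is $x^\star(u)\in\mathcal S$ with

$$\phi(x)\ge\phi(x^\star(u))+\langle u,x-x^\star(u)\rangle+\frac\lambda2\|x-x^\star(u)\|^2,\qquad x\in\mathcal S. \tag{4}$$

For such $u$ we have $\mathcal M(u)=\{x^\star(u)\}$. The set $U_\lambda$ is compact, and it equals $U$ if $\phi$ is $\lambda$-strongly convex on $\mathcal S$.

Choose $L\ge2\lambda R$ bounding the norms of all subgradients of $w$ at points of $B_{2R}$. By (3), $\|u\|\le L$ on $U$. Set

$$\Lambda=\frac{8LR}{\varepsilon},\qquad\rho^2=4R^2+\frac{\Lambda+4LR}{\lambda},\qquad\mu=\frac{5\Lambda}{2\rho},\qquad\tau=\frac{\varepsilon}{4\lambda}. \tag{5}$$

We lift each $y\in B_{2R}$ to the point $\hat y=(y,\sqrt{\rho^2-\|y\|^2})$ on the sphere of radius $\rho$ in $\mathbb R^{q+1}$. A *pair* is a couple $(y,v)$ with $y\in B_{2R}$ and $v\in\partial w(y)$. To each pair we attach a number and a linear function,

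$$m_{y,v}=\frac{\Lambda+\langle v,y\rangle-w(y)}{\rho^2},\qquad\ell_{y,v}(\xi)=\langle v,x\rangle-m_{y,v}\langle\hat y,\xi\rangle. \tag{6}$$

A set $\mathcal P$ of pairs is *admissible* if it contains $(x^\star(u),u)$ for all $u\in U_\lambda$, and each of its members satisfies

$$w(x)\ge w(y)+\langle v,x-y\rangle+\frac\lambda2\|x-y\|^2,\qquad x\in\mathcal S. \tag{7}$$

By (3) and (4), the set $\{(x^\star(u),u):u\in U_\lambda\}$ is always admissible. For an admissible $\mathcal P$, define

$$G(\xi)=\frac\Lambda R\|x\|-\mu z,\qquad\Phi(\xi)=\max\Big\{w(x)-\Lambda,\ G(\xi),\ \sup_{(y,v)\in\mathcal P}\ell_{y,v}(\xi)\Big\}.$$

The gradients of the functions $\ell_{y,v}$ are uniformly bounded, so $\Phi$ is finite and convex. The *lifted circuit* is (1) with $k=1$ and

$$W(\xi)=\Phi(\xi)+\sigma\max\{0,\|\xi\|-\rho\}. \tag{8}$$

It is itself a G-NPC, for the objective $\Phi(\xi)-\langle u,x\rangle$ and the single constraint $\rho-\|\xi\|\ge0$. Its preset states are the origin and the points of the open set

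$$\Omega=\{(x,z):\|x\|<R,\ -\mu\tau<z<-\mu\tau/2\}.$$

## III. Main Results

Section III-A treats general convex objectives. Section III-B gives a closed form for the circuit and determines the optimal time in the strongly convex case.

### A. General Convex Problems

*Theorem 1:* Under Assumption 1, the lifted circuit is exact, and $\mathcal E(u)$ is bounded for $u\in U$. For every $u\in U_\lambda$ and every $\xi_0\in\Omega\cup\{0\}$,

$$\mathcal T_c(u,\xi_0)\le\frac{1+\varepsilon}{\lambda},\qquad\Delta(u,\xi_0)\le\frac{32LR}{\varepsilon}.\qquad\blacksquare$$

*Proof:* We use the estimates of Lemma 1 in Appendix I.

*Exactness.* Let $y\in\mathcal S$. By Lemma 1(b), (c) and (7), neither $G$ nor any linear function indexed by $\mathcal P$ exceeds $w(y)-\Lambda$ at $\hat y$. Hence

$$W(\hat y)=w(y)-\Lambda,\qquad y\in\mathcal S. \tag{9}$$

Since $W(\xi)\ge w(x)-\Lambda$ everywhere, exactness follows from (3). The penalty term in (8) then gives $\mathcal E(u)\subset B_\rho$.

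*Motion from the origin.* Let $u\in U_\lambda$, $y=x^\star(u)$, $m=m_{y,u}$, and $\ell=\ell_{y,u}$. For $0\le s\le1$ we have $\ell(s\hat y)=s(w(y)-\Lambda)$. By (9) and homogeneity, $G$ and the other linear functions are no larger at $s\hat y$. Convexity and $w(0)=0$ also give

$$w(sy)-\Lambda\le s(w(y)-\Lambda).$$

Thus the linear minorant $\ell$ touches $W$ along the whole segment from $0$ to $\hat y$. Consequently,

$$(u,0)-m\hat y\in\partial W(s\hat y),\qquad0\le s\le1.$$

By uniqueness, the solution from the origin is

$$\xi(t)=\min\{mt,1\}\,\hat y. \tag{10}$$

It reaches $\hat y\in\mathcal E(u)$ at time $1/m\le(1+3\varepsilon/4)/\lambda$, by Lemma 1(a).

*Motion to the origin.* On the set where $\|x\|\le R$ and $-\mu\tau\le z\le0$, Lemma 1(d) gives $W=G$. Since $W\ge G$ everywhere, $\partial G\subset\partial W$ on that set. Starting from $(x_0,z_0)\in\Omega$, consider the solution of

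$$\dot x\in u-\frac\Lambda R\,\partial\|x\|,\qquad\dot z=\mu.$$

While $x\neq0$, its norm decreases at a rate of at least $\Lambda/R-L\ge7L/\varepsilon$. Therefore $x$ vanishes, and stays zero, from a time no later than

$$\frac{\varepsilon R}{7L}\le\frac{\varepsilon}{14\lambda}<\frac\tau2.$$

The variable $z$ reaches zero at time $|z_0|/\mu\in(\tau/2,\tau)$. Up to that time the curve solves (1), and at that time it is at the origin. It then follows (10). The total time is at most $\tau+(1+3\varepsilon/4)/\lambda=(1+\varepsilon)/\lambda$.

*Energy.* Since $\rho^2\ge\Lambda/\lambda$, we have $\mu^2\tau\le25\Lambda/16$. Moreover, $W_u(\xi_0)\le\Lambda+\mu^2\tau+LR$ and $\min W_u\ge-\Lambda-2LR$. As $LR\le\Lambda/8$, the drop is at most $4\Lambda$. ■

The next result measures how many biases are covered when $\phi$ is merely convex.

*Theorem 2:* Let Assumption 1 hold with $\mathcal S\subset[-\beta,\beta]^q$ and $U=[-a,a]^q$.

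a) Let $0<\varepsilon\le1$ and $T\ge(1+\varepsilon)\beta/a$, and take $\lambda=(1+\varepsilon)/T$. The lifted circuit has $\mathcal T_c\le T$, from all states in $\Omega\cup\{0\}$, for a fraction of $U$ that is at least

$$\Big(1-\frac{(1+\varepsilon)\beta}{aT}\Big)^q.$$

b) Let $\phi=0$, $\mathcal S=[-\beta,\beta]^q$, and $T\ge2\beta/a$. For every exact circuit and every initial state, the fraction of $U$ with $\mathcal T_c\le T$ is at most $(1-\beta/(aT))^q$. ■

*Proof:* (a) The function

$$V(u)=\max_{x\in\mathcal S}\,[\langle u,x\rangle-\phi(x)] \tag{11}$$

is convex and Lipschitz on $\mathbb R^q$, with $\partial V(u)=\mathcal M(u)$. Take $g\in[-a+\lambda\beta,a-\lambda\beta]^q$. Let $u$ maximize $V(\cdot)-\|\cdot-g\|^2/(2\lambda)$ over $\mathbb R^q$, and put $y=(u-g)/\lambda$. Then

$$V(v)\le V(u)+\langle y,v-u\rangle+\frac{\|v-u\|^2}{2\lambda},\qquad v\in\mathbb R^q.$$

It follows that $\partial V(u)=\{y\}$. Thus $y\in\mathcal S$ and $u=g+\lambda y\in U$. For $x\in\mathcal S$, insert $v=u+\lambda(x-y)$ into $\phi(x)\ge\langle v,x\rangle-V(v)$. This gives (4) with $x^\star(u)=y$.

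Hence the image of $U_\lambda$ under $H(u)=u-\lambda x^\star(u)$ contains a cube of side $2(a-\lambda\beta)$. Adding (4) for two biases gives

$$\langle u_1-u_2,x^\star(u_1)-x^\star(u_2)\rangle\ge\lambda\|x^\star(u_1)-x^\star(u_2)\|^2,$$

so $H$ is 1-Lipschitz. Therefore $\mathrm{vol}(U_\lambda)\ge2^q(a-\lambda\beta)^q$, and Theorem 1 applies.

(b) Let $F$ be the Borel set of $u\in U$ that have no zero coordinate and give $x(T)=\beta\,\mathrm{sgn}(u)$. Up to a null set, $F$ contains all biases with $\mathcal T_c\le T$.

For $0<\theta<\beta/T$, the map $u\mapsto u-\theta\,\mathrm{sgn}(u)$ is injective on $F$. Indeed, two distinct biases with the same image would have outputs at distance $(\beta/\theta)\|u_1-u_2\|$, contrary to Property 2. The map is a translation on each orthant, so it preserves the volume of $F$. Since $\theta\le a/2$, its image lies in $[-a+\theta,a-\theta]^q$. Letting $\theta\uparrow\beta/T$ proves the bound. ■

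*Remarks:*

1) For general $\phi$, the set $\mathcal P$ is defined through the solutions of (2). Theorem 2(a) is therefore an existence result.

2) Exceptional biases cannot always be eliminated, even if the convergence time may depend arbitrarily on the bias.

*Example 1.* Let $\mathcal S=[-1,1]$, and let $\phi$ be a $C^\infty$ function such that $\phi''\ge0$ vanishes exactly on a Cantor set $\mathcal K\subset(-1,1)$. Then $\phi$ is strictly convex. Take $U\supset\phi'(\mathcal S)$. We claim that every exact circuit, from every fixed initial state, has $\mathcal T_c=+\infty$ for uncountably many biases.

Let $F_n$ be the closed set of $y\in\mathcal K$ for which the bias $\phi'(y)$ gives $x(n)=y$. If the claim failed, the sets $F_n$ would cover all but countably many points of $\mathcal K$. By Baire's theorem, some $F_n$ would contain a point $y$ and a sequence $y_i\to y$ with $y_i\ne y$. Property 2 would give $|y_i-y|\le n|\phi'(y_i)-\phi'(y)|$, which contradicts $\phi''(y)=0$. ■

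### B. Strongly Convex Problems

Under strong convexity, the lifted circuit can be written down without solving any instance of (2). Let $\mathcal C=\{s\hat y:s\ge0,\ y\in B_{2R}\}$, a circular cone about the positive $z$ axis. On $\mathcal C$ define

$$J(\xi)=s\,[w(x/s)-\Lambda],\qquad s=\|\xi\|/\rho, \tag{12}$$

with $J(0)=0$.

*Property 3:* If $\phi$ is $\lambda$-strongly convex on $B_{2R}$, the set of all pairs is admissible. For this choice,

$$\Phi=\max\{w-\Lambda,G,J\}\ \text{ on }\mathcal C,\qquad\Phi=\max\{w-\Lambda,G\}\ \text{ outside }\mathcal C.\qquad\blacksquare$$

*Proof:* The function $w$ is $\lambda$-strongly convex on $B_{2R}$, so every pair satisfies (7) for all $x\in B_{2R}$. By Lemma 1(b) and homogeneity, $\sup\ell_{y,v}=J$ on $\mathcal C$.

For any pair, the set $\{\ell_{y,v}>G\}$ is convex. By Lemma 1(d), it contains the interior point $(0,1)$ of $\mathcal C$. It misses the boundary of $\mathcal C$, where $G\ge J$ by Lemma 1(c). It therefore lies inside $\mathcal C$, and the linear functions play no role outside. ■

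Let $\lambda^\star\ge0$ be the largest number such that $\phi(x)-\lambda^\star\|x\|^2/2$ is convex on $\mathcal S$.

*Theorem 3:* In addition to Assumption 1, suppose that $U$ is convex and that $\partial\phi(x)\subset\mathrm{int}(U)$ for all $x\in\mathrm{int}(\mathcal S)$. Then

$$\inf\ \sup_{u\in U}\mathcal T_c(u,\xi_0)=\frac1{\lambda^\star},$$

where the infimum is over all exact circuits and all initial states $\xi_0$, and $1/0=+\infty$. The value is unchanged if only circuits with one hidden capacitor are allowed. ■

*Proof:* If $\lambda^\star>0$, Theorem 1 with $\lambda=\lambda^\star$ and $\varepsilon\downarrow0$ gives the upper bound.

Conversely, suppose that $\mathcal T_c(u,\xi_0)\le T$ on $U$, with $0<T<+\infty$. By Property 2, the map $X(u)=x(T)$ is a $T$-Lipschitz selection of $\partial V$, where $V$ is given by (11). A convex function whose subdifferential has a continuous selection on an open set is differentiable there. Hence $\mathcal M(u)=\{X(u)\}$ and $X=\nabla V$ on $\mathrm{int}(U)$. We also have the Baillon–Haddad inequality [17]

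$$\|X(u_1)-X(u_2)\|^2\le T\langle X(u_1)-X(u_2),u_1-u_2\rangle,\qquad u_1,u_2\in\mathrm{int}(U). \tag{13}$$

To check it on this domain, mollify $V$ near the segment joining $u_1$ and $u_2$. The difference of the gradients becomes $A(u_1-u_2)$, with $A$ symmetric and $0\preceq A\preceq TI$. Since $A^2\preceq TA$, (13) follows in the limit.

If $x_i\in\mathrm{int}(\mathcal S)$ and $u_i\in\partial\phi(x_i)$, then $x_i=X(u_i)$. By (13), $\partial\phi$ is $(1/T)$-strongly monotone on $\mathrm{int}(\mathcal S)$. Thus $\phi$ is $(1/T)$-strongly convex there, and on $\mathcal S$ by continuity. This gives $\lambda^\star\ge1/T$. ■

*Remarks:*

1) The hidden capacitor is needed. Let $U$ be as in Theorem 3, let $\phi\in C^2$, and let $k=0$. Exactness gives $\nabla\phi(x)\in\partial W(x)$ on $\mathrm{int}(\mathcal S)$, hence $\partial W=\{\nabla\phi\}$ there. The vector field is then locally Lipschitz, so no nonstationary trajectory reaches an interior solution in finite time.

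2) As in [1], the elements are ideal. The currents stay bounded near the apex, but the incremental gain does not, and the ray in (10) is selected instantaneously. Suppose that $W$ is replaced by a convex energy within $\delta$ of it in the uniform norm. The two subgradient inequalities show that trajectories with the same initial state and bias then differ by at most $2\sqrt{\delta t}$ at time $t$. We do not claim that exact arrival survives such perturbations.

## IV. Quadratic Programming Problems

### A. The Circuit

Let $\phi(x)=\langle x,Qx\rangle/2$ with $Q$ symmetric positive definite, and let $f_j(x)=\langle A_j,x\rangle-c_j$. In this section $\lambda$ is the least eigenvalue of $Q$. Theorem 1 applies to all $u\in U$, whichever constraints are active at the solution, and (12) becomes

$$J(\xi)=\frac{\langle x,Qx\rangle}{2s}+\sigma\sum_{j=1}^p\max\{0,\,sc_j-\langle A_j,x\rangle\}-\Lambda s,\qquad s=\frac{\|\xi\|}{\rho}.$$

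The original constraint neurons are thus retained. Their thresholds and the quadratic term are scaled by one common signal $s$.

*Example 2.* Take the problem of [1, Example 4], namely $\phi(x)=x^2$ and $f(x)=1-|x|$, with biases $|u|\le3$. Here $\lambda=2$, and we may use $R=1$, $\sigma=2$, and $L=6$. For $\varepsilon=0.1$, (5) gives $\Lambda=480$ and $\rho=16$. With $r=\sqrt{x^2+z^2}$,

$$J=\frac{16x^2}{r}+2\max\Big\{0,|x|-\frac r{16}\Big\}-30r,\qquad G=480|x|-75z.$$

For $|u|\le2$, the output started from the origin moves at constant speed and stops at $u/2$ at time $256/(480+u^2/4)<0.534$. From any state in $\Omega$, every bias in $U$ is solved by time $0.55$. By Theorem 3, no exact circuit has a worst-case time below $0.5$. ■

### B. Lower Bounds

Let $e$ be a unit eigenvector of $Q$ for $\lambda$.

*Assumption 2:* There is $h>0$ such that $\theta he\in\mathcal S$ and $u_\theta:=\theta\lambda he\in U$ for all $\theta\in[-1,1]$. ■

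This holds whenever $0\in\mathrm{int}(U)$. It implies $\mathcal M(u_\theta)=\{\theta he\}$. Every exact circuit inherits the quadratic valley of the problem, in the following sense.

*Property 4:* Under Assumption 2, every exact circuit satisfies

$$W(\xi)=\min W+\frac{\lambda h^2\theta^2}{2},\qquad\xi\in\mathcal E(u_\theta),\quad|\theta|\le1.\qquad\blacksquare$$

*Proof:* The convex function $\psi(\theta)=-\min W_{u_\theta}$ has the subgradient $\lambda h^2\theta$ at each $\theta\in[-1,1]$. Thus $\psi(\theta)=\psi(0)+\lambda h^2\theta^2/2$. On $\mathcal E(u_\theta)$ we have $W=\lambda h^2\theta^2-\psi(\theta)$. ■

*Theorem 4:* Consider a QP problem satisfying Assumptions 1 and 2, and let $0<\varepsilon\le1/20$. Suppose that an exact circuit and a state $\xi_0$ satisfy $\mathcal T_c(u_i,\xi_0)\le(1+\varepsilon)/\lambda$ for $i=-1,0,1$. Then

$$\max_{i=-1,0,1}\Delta(u_i,\xi_0)\ge\frac{\lambda h^2}{300\,\varepsilon}.$$

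In particular, no exact circuit attains the worst-case time $1/\lambda$. ■

*Proof:* Measure states in units of $h$, time in units of $1/\lambda$, and energy in units of $\lambda h^2$. We may then assume $\lambda=h=1$. Let $T=1+\varepsilon$, let $E$ be the largest of the three drops, and let $\xi^{i}$ be the trajectory with bias $u_i$. By Property 1, $t\|\dot\xi^i(t)\|^2\le E$. Hence

$$\|\dot\xi^i(t)\|^2\le2E\qquad\text{for a.a. }t\ge1/2. \tag{14}$$

Put $d=\xi^{1}-\xi^{-1}$ and $n=\xi^1+\xi^{-1}-2\xi^0$. Since $\|d(T)\|\ge2$, Property 2 shows that $\omega=2-\frac{d}{dt}\|d\|$ satisfies

$$\omega\ge0,\qquad\int_0^T\omega\,dt\le2\varepsilon. \tag{15}$$

Thus $2(t-\varepsilon)\le\|d(t)\|\le2t$ on $[0,T]$. Also $\|\xi^{\pm1}-\xi^0\|\le t$. For $t\in[1/2,T]$, the parallelogram law gives

$$\|n\|^2\le4t^2-4(t-\varepsilon)^2\le8\varepsilon T. \tag{16}$$

We estimate $D=W(\xi^1)+W(\xi^{-1})-2W(\xi^0)$ from both sides. Write $\bar e=(e,0)$ and $p_i=i\bar e-\dot\xi^i\in\partial W(\xi^i)$. Convexity, (14), and (16) give, for a.a. $t\in[1/2,T]$,

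$$\begin{aligned}D&\le\langle p_1,\xi^1-\xi^0\rangle+\langle p_{-1},\xi^{-1}-\xi^0\rangle\\&=\tfrac12\langle2\bar e-\dot d,d\rangle-\tfrac12\langle\dot\xi^1+\dot\xi^{-1},n\rangle\\&\le T\omega+4\sqrt{\varepsilon ET}.\end{aligned} \tag{17}$$

On the other hand, $D(T)=1$ by Property 4. By Property 1,

$$\frac{d}{dt}W(\xi^i)=-\|\dot\xi^i\|^2+i\langle\bar e,\dot\xi^i\rangle.$$

This is at most $1/4$ for $i=\pm1$, and at least $-2E$ for $i=0$ and $t\ge1/2$. With $N=2+4E$, we get $\dot D\le N$ on $[1/2,T]$, and so $D(t)\ge1-N(T-t)$ there.

Integrate this bound and (17) over $[T-1/N,T]\subset[1/2,T]$. Using (15) and multiplying by $N$, we obtain

$$\tfrac12\le4\varepsilon T+8\varepsilon ET+4\sqrt{\varepsilon ET}.$$

If $\varepsilon E\le1/300$, the right side is at most $0.21+0.028+0.237<1/2$, a contradiction. The last assertion follows by letting $\varepsilon\downarrow0$. ■

For a fixed problem, the order $1/\varepsilon$ in Theorem 1 is therefore optimal. It remains to examine the restriction on initial states. The estimates in [1, Ths. 3 and 5] are bounded near the equilibrium set. The next result shows that no reformulation with bounded equilibria gives QP problems this property.

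*Theorem 5:* Consider a QP problem satisfying Assumptions 1 and 2, and any exact circuit for which $\mathcal E(0)$ is bounded. Let $\xi^\star$ lie in the relative interior of $\mathcal E(0)$. Then $\sup_{\xi_0\in\mathcal N}\mathcal T_c(0,\xi_0)=+\infty$ for every neighborhood $\mathcal N$ of $\xi^\star$ in $\mathbb R^{q+k}$. ■

*Proof:* See Appendix II. ■

*Remarks:*

1) Theorem 5 applies to the lifted circuit. Its finite-time behavior therefore cannot be derived from [1, Th. 3], or from any criterion that bounds the convergence time near the equilibrium.

2) Theorem 5 does not exclude a circuit whose convergence time is finite at every initial state but locally unbounded. We leave that possibility open.

## V. Conclusion

The quadratic growth of an objective does not prevent a convex gradient circuit from reaching the exact solution in finite time. With one hidden capacitor and a preset state, a G-NPC does so for every strongly convex program under Assumption 1. For large enough convex bias sets, its time is within a factor $1+\varepsilon$ of the best possible. For QP problems under Assumption 2, the energy it needs is of optimal order in $\varepsilon$, and no circuit with bounded equilibria can extend a uniform time bound to all states near equilibrium.

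Two further questions remain. The lifted circuit uses a norm and divisions, and we do not know whether linear elements and ideal diodes alone suffice for general constrained QP problems. We also do not know whether every convex program has a single exact circuit that, from a fixed state, converges in finite time for almost every bias.

## Appendix I

*Lemma 1:* With the parameters (5), the following hold for every pair $(y,v)$. We write $m=m_{y,v}$ and $\ell=\ell_{y,v}$.

a) $0<1/m\le(1+3\varepsilon/4)/\lambda$.

b) For $x\in B_{2R}$,

$$\ell(\hat x)\le w(y)+\langle v,x-y\rangle+\frac\lambda2\|x-y\|^2-\Lambda,$$

with equality at $x=y$.

c) $G(\hat x)<w(x)-\Lambda$ if $\|x\|\le R$, and $G(\hat x)>w(x)-\Lambda$ if $\|x\|=2R$.

d) $\ell(0,1)>G(0,1)$. Moreover, $W=G$ wherever $\|x\|\le R$ and $-\mu\tau\le z\le0$. ■

*Proof:* We use $|w(x)|\le L\|x\|$ on $B_{2R}$, together with $LR\le\Lambda/8$ and $\rho^2\ge\Lambda/\lambda\ge16R^2$.

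(a) Since $w(0)=0$ and $v\in\partial w(y)$, we have $0\le\langle v,y\rangle-w(y)\le4LR$. Hence

$$\frac\Lambda{\rho^2}\le m\le\frac{\Lambda+4LR}{\rho^2}=\lambda\,\frac{\rho^2-4R^2}{\rho^2}. \tag{18}$$

As $4\lambda R^2\le2LR$, we get $\lambda\rho^2/\Lambda\le1+6LR/\Lambda=1+3\varepsilon/4$.

(b) On the sphere, $\langle\hat x,\hat y\rangle=\rho^2-\|\hat x-\hat y\|^2/2$. Thus (6) gives

$$\ell(\hat x)=w(y)+\langle v,x-y\rangle-\Lambda+\frac m2\|\hat x-\hat y\|^2.$$

On $B_{2R}$, the function $\sqrt{\rho^2-\|x\|^2}$ has Lipschitz constant $2R/\sqrt{\rho^2-4R^2}$. Therefore

$$\|\hat x-\hat y\|^2\le\frac{\rho^2}{\rho^2-4R^2}\|x-y\|^2,$$

and (18) yields the claim.

(c) If $\|x\|\le R$, the last coordinate of $\hat x$ is at least $15\rho/16$. Then

$$G(\hat x)\le\Lambda-\tfrac{75}{32}\Lambda<-\tfrac98\Lambda\le w(x)-\Lambda.$$

If $\|x\|=2R$, then $G(\hat x)\ge-\Lambda/2>-3\Lambda/4\ge w(x)-\Lambda$.

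(d) Let $\zeta\in(0,\rho]$ be the last coordinate of $\hat y$, so that $\ell(x,z)=\langle v-my,x\rangle-m\zeta z$. By (18),

$$\|v-my\|\le L+2\lambda R\le\frac\Lambda R,\qquad m\zeta\le\frac{3\Lambda}{2\rho}<\mu.$$

Hence $\ell(0,1)>G(0,1)$, and $\ell\le G$ for $z\le0$. On the stated set we also have $G\ge0>w-\Lambda$. Finally, the penalty term in (8) vanishes there, because $\|\xi\|\le R+\mu\tau\le\rho/4+5\rho/8<\rho$. ■

## Appendix II

### Proof of Theorem 5

The idea is that a trajectory which approaches the equilibrium set quickly shows the energy to be steep in its own direction. Nearby points of low energy must then lie in other directions. Repeating this produces too many separated directions.

All trajectories below have zero bias. Normalize $\min W=0$, and translate $z$ so that $\xi^\star=0$. Let $Z$ be the linear span of $\mathcal E(0)$, let $\pi$ be the orthogonal projection onto $Z$, and put $\nu=I-\pi$. Since $x=0$ on $Z$, we have $\|\nu\xi\|\ge\|x\|$.

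Suppose the conclusion is false. Then there are $\delta,T>0$ such that $Z\cap B_{3\delta}\subset\mathcal E(0)$ and $\mathcal T_c(0,\cdot)\le T$ on $B_\delta$. By Property 2, $B_\delta$ is positively invariant.

*Step 1: Points of low energy.* There is a constant $K$ such that, for every small $r>0$, some $\eta\in B_\delta$ satisfies

$$\|\nu\eta\|=r,\qquad W(\eta)\le Kr^2. \tag{19}$$

Indeed, $W$ is convex with a bounded set of minimizers, so its sublevel sets are bounded. By Property 4, there is $\gamma\in(0,1]$ with $\gamma\,\mathcal E(u_\theta)\subset B_\delta$ for all $\theta\in[0,1]$. Given $r\le\gamma h$, take $\theta=r/(\gamma h)$ and $\xi\in\mathcal E(u_\theta)$. Then $\|\nu(\gamma\xi)\|\ge r$. A suitable multiple $\eta=s\xi$, with $0<s\le\gamma$, satisfies (19) with $K=\lambda/(2\gamma^2)$.

*Step 2: An inequality along trajectories.* Let $\xi(t)$ be a trajectory in $B_\delta$, and let $\eta\in B_\delta$. The point

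$$\tilde\eta(t)=\pi\xi(t)+\tfrac12\nu\eta$$

is the midpoint of $\eta$ and $2\pi\xi(t)-\pi\eta\in\mathcal E(0)$. Therefore, for a.a. $t$,

$$\tfrac12W(\eta)\ge W(\tilde\eta)-W(\xi)\ge\langle\dot\xi,\xi-\tilde\eta\rangle=\frac{d}{dt}\,\tfrac12\big\|\nu\xi-\tfrac12\nu\eta\big\|^2.$$

Integrate from $t'$ to $t''>t'$. With $g'=\nu\xi(t')$ and $g''=\nu\xi(t'')$, we obtain

$$\langle g'-g'',\nu\eta\rangle\le\|g'\|^2+(t''-t')W(\eta). \tag{20}$$

*Step 3: Separated directions.* We prove the following by induction on $n$. There is $C_n$ such that, for every small enough $r>0$, there are $\eta_1,\dots,\eta_n\in B_\delta$ with

$$\|\nu\eta_i\|\ge r,\qquad W(\eta_i)\le C_nr^2,\qquad\frac{\langle\nu\eta_i,\nu\eta_j\rangle}{\|\nu\eta_i\|\,\|\nu\eta_j\|}\le\frac34\quad(i\neq j).$$

Step 1 gives the case $n=1$. Assume the statement for $n$, and fix a positive integer $N\ge16TC_n$. For small $r$, start a trajectory at a point given by (19) with radius $4^Nr$.

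The quantity $\|\nu\xi(t)\|$ reaches zero by time $T$. Consider the first times at which it equals $4^Nr,4^{N-1}r,\dots,r$. Two consecutive ones, $t'<t''$, satisfy $t''-t'\le T/N$. Put $\eta_{n+1}=\xi(t')$ and $\alpha=\|g'\|$. Then

$$r\le\alpha\le4^Nr,\qquad\|g''\|=\alpha/4,\qquad W(\eta_{n+1})\le16^NKr^2.$$

Apply the induction hypothesis with radius $4\alpha$, which is allowed when $r$ is small enough. It gives separated points $\eta_1,\dots,\eta_n$ with $\|\nu\eta_i\|\ge4\alpha$ and $W(\eta_i)\le16C_n\alpha^2$. By (20),

$$\frac{\langle g',\nu\eta_i\rangle}{\alpha\|\nu\eta_i\|}\le\frac14+\frac{\alpha}{\|\nu\eta_i\|}+\frac{T\,W(\eta_i)}{N\alpha\|\nu\eta_i\|}\le\frac14+\frac14+\frac{4TC_n}{N}\le\frac34.$$

Since $g'=\nu\eta_{n+1}$, the statement holds for $n+1$ with $C_{n+1}=16^N\max\{K,16C_n\}$.

The unit sphere of $\mathbb R^{q+k}$ thus contains arbitrarily many points with mutual distances at least $1/\sqrt2$. This contradicts its compactness. ■
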